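# Deterministic Caching in Dynamic Environments: Tight Regret on Randomly Thinned Traces

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Nearly Optimal Cache (NOC) of Zhou et al. updates a fractional vector by projected gradient steps and stores the $C$ contents with the largest coordinates. Its $O(T^{(1+\delta)/2})$ dynamic regret bound concerns the fractional vector. The stored set is deterministic, so its worst-case regret is linear. We ask what the stored set guarantees at an edge server, which sees only a random part of a larger stream. An adversary fixes the stream, and each request independently fails to reach the server with probability at least $q$. For fixed $C$, we prove that NOC then has regret $\Theta(T^{(3+\delta)/4}/\sqrt q)$, whatever the catalog size. The best stepsize exponent gives $\Theta(T^{(2+\delta)/3})$. We then construct a deterministic policy that attains the optimal rate $T^{(1+\delta)/2}$ for every $\delta\in(0,1)$, using the request counter in place of a random seed. This also yields a sharp threshold: deterministic caching with sublinear regret is possible if and only if $qT\to\infty$.**

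***Index Terms*—Deterministic rounding, dynamic regret, edge caching, smoothed analysis.**

## I. Introduction

We begin with the question, then discuss the closest work, and then state our results.

### A. Background and Motivation

Zhou et al. [1] design NOC for edge servers. It updates a fractional vector with stepsize $t^{-(1-\delta)/2}$. Against comparators of path length $O(T^\delta)$, this vector has dynamic regret $O(T^{(1+\delta)/2})$.

Users, however, are served from the $C$ contents with the largest coordinates [1, Algorithm 1 and footnote 2]. This set is a deterministic function of the past, so an adversary can request a missing content every time. The stored cache therefore has linear regret for the same reason as LRU.

An edge server receives only part of the demand. Indeed, the edge traces in [1] are obtained by restricting a city-wide trace to a small area. We model this by letting the city trace be arbitrary and delivering each request to the server independently at random. *Is this randomness enough for the cache that NOC actually stores? If so, does the stored cache match its fractional vector?* The answers are yes and no.

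### B. Most Related Work

*Fractional policies* [1], [2] inherit their guarantees from online gradient descent [3].

*Randomized policies* store whole contents by perturbing counts [4] or by rounding a fractional vector at random [5], [6]. On arbitrary requests, randomization is necessary [5], [7].

*Subsampled leaders* are the closest precedent. Li and Tewari [8] show that following the leader on a Bernoulli sample of the past has sublinear static regret. Van Erven et al. [9] analyze the related dropout perturbation. The idea that discarding data can replace added noise comes from these works. Their scores are sums of independent variables. In NOC, the projection couples the scores and erases earlier randomness, which changes the regret exponent.

**TABLE I. Regret for fixed $C$, $q$ and $\delta\in(0,1)$**

| Policy | Deterministic, whole contents | Dynamic regret |
|---|---|---|
| Fractional NOC [1] | no | $O(T^{(1+\delta)/2})$ |
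| Stored NOC, arbitrary requests | yes | $\Theta(T)$ |
| Stored NOC, thinned (this paper) | yes | $\Theta(T^{(3+\delta)/4})$ |
| Retuned NOC, thinned (this paper) | yes | $\Theta(T^{(2+\delta)/3})$ |
| Clocked Cache, thinned (this paper) | yes | $\Theta(T^{(1+\delta)/2})$ |

### C. Methodology and Contributions

▷ We bound the regret of top-$C$ rounding by its near ties. We control their number, independently of the catalog size, by following one inserted request through all later projections.

▷ We prove lower bounds that match for every stepsize exponent. For NOC's own stepsize, the lower bound holds against a static cache and also matches the dependence on $q$.

▷ We give a deterministic policy with the optimal rate. It knows neither $T$ nor $q$, and it has sublinear regret whenever any deterministic policy does.

Section II defines the model. Section III analyzes NOC, and Section IV presents the optimal policy. Section V covers further related work, and Section VI concludes. Proofs are in the Appendix.

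## II. Problem Formulation

### A. System Model

The catalog is $\{0,\dots,N-1\}$ and the capacity is $C<N$. The $t$-th request at the server is a one-hot vector $x_t$. A deterministic policy chooses a set $S_t$ of at most $C$ contents from $x_1,\dots,x_{t-1}$. We put $\mathrm{hit}_t=1$ if the requested content is in $S_t$, and $\mathrm{hit}_t=0$ otherwise. As in [1], online replacements are free, and
$$\mathcal K_C=\{y\in[0,1]^N:\|y\|_1\le C\}.$$

### B. Thinned Traces

Fix $T\ge2$ and $q\in(0,1)$. A *city trace* is a finite sequence of contents $\iota_s$ with probabilities $p_s\in(0,1-q]$ satisfying $\sum_sp_s\le T$. Request $s$ is delivered if $\xi_s=1$, where the $\xi_s$ are independent Bernoulli$(p_s)$ variables. The server sees only the delivered requests $x_1,\dots,x_{\hat T}$, in order. The *intensity* of a set of city requests is the sum of their probabilities.

Independent Poisson request processes with arbitrary time-varying rates are limits of this model as $p_s\to0$. This includes the shot noise model [10], conditioned on its shots.

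### C. Dynamic Regret of a Caching Policy

Fix $\delta\in[0,1)$ and let $V=2T^\delta$. Define
$$\text{DA-Regret}(\sigma)=\max_{u}\sum_{t\le\hat T}(u_t\cdot x_t-\mathrm{hit}_t),$$
where $u_t\in\mathcal K_C$ and $\sum_t\|u_{t+1}-u_t\|_2\le V$. The comparator is chosen after the deliveries are known. Let $R_T(\sigma)$ be the supremum of $\mathbb E[\text{DA-Regret}(\sigma)]$ over city traces.

Our lower bounds use integral comparators with at most $T^\delta$ replacements. All results therefore also hold when the budget counts replacements.

**Theorem 1 (General limits).** Fix $C$ and $\delta$.

1. Every policy, even a randomized one, has $R_T=\Omega(T^{(1+\delta)/2})$, uniformly in $q$.
2. Every deterministic policy has $R_T\ge\frac14\lfloor\min\{T,1/(4q)\}\rfloor$.

Appendix A obtains these benchmarks by adapting standard arguments [7], [11].

## III. The Regret of the Stored Cache

### A. The Policy

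For $a\in(0,1)$, the policy $\mathrm{NOC}_a$ starts from $y_1=0$ and any $C$ contents, and sets
$$y_{t+1}=\Pi_{\mathcal K_C}(y_t+\eta_tx_t),\qquad \eta_t=t^{-a}.$$
After the update, it replaces the lowest cached content by the highest uncached one if the latter is strictly higher. The choice in [1] is $a=(1-\delta)/2$.

For $z\ge0$, the projection is
$$\Pi_{\mathcal K_C}(z)_j=\min\{1,(z_j-\tau)^+\},\tag{1}$$
where the *shift* $\tau$ is the least nonnegative number that makes the result feasible. This map preserves the weak order of the coordinates. By induction, $S_t$ is always a top-$C$ set of $y_t$, and only the requested content can enter it.

### B. Analysis of Dynamic Regret

*1) A pathwise bound:* Let $F(y)$ be the sum of the $C$ largest coordinates of $y$. Put
$$g_t=\frac{F(y_t+\eta_tx_t)-F(y_t)}{\eta_t},\qquad c_t=g_t-\mathrm{hit}_t\in[0,1].$$
We call $c_t$ the *slip*. It is positive only on a miss whose content is less than one step below the lowest cached content.

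**Theorem 2.** On every nonempty request sequence,
$$\text{DA-Regret}(\mathrm{NOC}_a)\le\sum_{t\le\hat T}c_t+\frac{C+\sqrt C\,V}{\eta_{\hat T}}.$$

The proof, in Appendix B, carries the be-the-leader argument [12] through the projection.

*2) The rate on thinned traces:*

**Theorem 3 (Upper bound).** With an absolute implied constant,
$$R_T(\mathrm{NOC}_a)=O\Big(\sqrt{C/q}\;T^{1-a/2}+(C+\sqrt C\,V)\,T^a\Big).$$

The proof is in Appendix C.

**Theorem 4 (Lower bound).** There is $c>0$, depending only on $C$, such that for fixed $a,q,\delta$ and all sufficiently large $T$:

1. $R_T(\mathrm{NOC}_a)\ge c\,T^{\min\{1,a+\delta\}}$.
2. If $a<2/3$, then $R_T(\mathrm{NOC}_a)\ge c\,T^{1-a/2}/\sqrt q$, even against a static comparator.

Both bounds use $C+1$ contents and $p_s\equiv1-q$.

The proof is in Appendix D. Informally, $O(1/\eta)$ requests push the vector into a corner and erase its accumulated randomness. The adversary can then aim at a tie with an error of only about $\sqrt{q/\eta}$ steps.

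### C. Comparison With the Fractional Vector

Always $R_T\le T$, and $1-a/2\le a$ when $a\ge2/3$. Theorems 3 and 4 thus give the following.

**Corollary 1.** For fixed $C,q,a,\delta$,
$$R_T(\mathrm{NOC}_a)=\Theta\big(T^{1-a/2}+T^{\min\{1,a+\delta\}}\big).$$
The stepsize of [1] gives $\Theta(T^{(3+\delta)/4}/\sqrt q)$ as $T\to\infty$, with constants depending only on $C$. The best exponent is $a=2(1-\delta)/3$, which gives $\Theta(T^{(2+\delta)/3})$.

At the default $\delta=1/2$ of [1], the fractional rate is $T^{3/4}$ and the stored rate is $T^{7/8}$. Changing the stepsize from $t^{-1/4}$ to $t^{-1/3}$ improves the latter to $T^{5/6}$.

## IV. An Optimal Deterministic Solution

At a given position in the city trace, the server's request counter $t$ is random. If the fractional vector depends almost entirely on recent requests, the older deliveries make $t$ usable as a rounding seed. A small leak provides this forgetting.

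We use Madow's systematic sampling [13] and the van der Corput sequence [14]. For $t=\sum_kb_k2^k$ in binary, let $\phi_t=\sum_kb_k2^{-k-1}$.

**Algorithm 1: Clocked Cache (CC).**

1. For $j\ge1$, set $H_j=2^{j-1}$, $\eta^{(j)}=2^{-j(1-\delta)/2}$ and $\beta_j=\min\{1,2j/H_j\}$.
2. Start copy $j$ at $y=0$ just before request $H_j$. After each request $x$, update it by $y\leftarrow\Pi_{\mathcal K_C}((1-\beta_j)y+\eta^{(j)}x)$.
3. In *epoch* $j$, meaning $2^j\le t<2^{j+1}$, use the vector $y$ of copy $j$ and put $P_i=\sum_{k<i}y^k$. Store content $i$ if $[P_i,P_i+y^i)$ contains a point of $\phi_t+\mathbb Z$.
4. Discard copy $j$ when its epoch ends.

The first cache is arbitrary. At most two copies run at once, and at most $C$ contents are stored.

**Theorem 5.** With an implied constant depending only on $\delta$,
$$R_T(\mathrm{CC})=O\Big(\sqrt C\,T^{(1+\delta)/2}+C\,T^{(1-\delta)/2}\log T+\sqrt{T/q}\,\log(2+qT)\Big).$$

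The proof is in Appendix E. Combining it with Theorem 1 gives our last result.

**Corollary 2.** Fix $C$ and $\delta$, and allow $q$ to depend on $T$.

1. A deterministic policy with $R_T=o(T)$ exists if and only if $qT\to\infty$.
2. If $\delta>0$ and $q\ge T^{-\delta}\log^2T$, the minimax regret is $\Theta(T^{(1+\delta)/2})$ for both deterministic and randomized policies.

*Remark:* Unlike NOC, CC may replace many contents per request. Theorem 5 relies on replacements being free.

## V. Related Work

### A. Caching With Regret Guarantees

Deterministic frequency rules have been analyzed under i.i.d. requests [15], whereas our popularity may change arbitrarily at every city position. Perturbed leaders also control switching costs against static comparators [16]. Devroye et al. [17] bound static regret by counting leader changes under random-walk noise. Slips play the analogous role here.

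### B. Randomness in the Input

Thinning is a form of smoothed analysis [18]. The diffuse adversary for paging (see [19]) limits the probability of each next request. Thinning permits long predictable runs, which Theorem 4 exploits. Taking a seed from the input is a known derandomization idea [20], and learners that depend only on recent observations are studied in [21]. CC uses forgetting to separate its seed from its state.

## VI. Conclusion

Random delivery gives NOC's stored cache sublinear dynamic regret, at a strictly worse rate than its fractional vector. Retuning recovers part of the loss. A different deterministic policy recovers all of it when $\delta>0$. We have not determined the optimal dependence on $C$, the minimax rate for very small $q$, or the effect of charging for replacements.

## Appendix: Proofs

### A. Proof of Theorem 1

Take $p_s=p=1-q$.

1) Draw $\lfloor T/p\rfloor$ city requests independently and uniformly from $\{0,\dots,C\}$. Any policy misses each delivered request with probability at least $1/(C+1)$. Split the trace into $\lfloor T^\delta\rfloor$ nearly equal blocks. In each block, let the comparator omit whichever of contents $0,1$ has the smaller delivered count $n_0,n_1$.

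Its expected advantage per block is at least $\frac12\mathbb E|n_0-n_1|$. The difference has mean zero, variance $v=\Theta(T^{1-\delta})$, and fourth moment at most $3v^2+v$. Hölder's inequality gives $\mathbb E|n_0-n_1|=\Omega(\sqrt v)$. Sum over the blocks and fix a trace by averaging.

2) Let $n=\lfloor\min\{T,1/(4q)\}\rfloor$. Choose $n$ requests from $\{0,\dots,C\}$ that all miss when all are delivered. Some static cache always hits at least half the delivered requests. The regret is therefore at least $n/2$ with probability at least $3/4$, and at least $-n/2$ otherwise. ∎

### B. Proof of Theorem 2

For $u\in\mathcal K_C$, let $\Psi_u(y)=F(y)-u\cdot y$. It lies in $[0,C]$ on $\mathcal K_C$.

Put $z=y_t+\eta_tx_t$ and $\nu=z-y_{t+1}$. By (1), both $y_{t+1}^j$ and $\nu_j$ are nonnegative, nondecreasing functions of $z_j$. Thus $z$, $y_{t+1}$ and $\nu$ share a top-$C$ set, and
$$\Psi_u(z)-\Psi_u(y_{t+1})=F(\nu)-u\cdot\nu\ge0.$$
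Since $\|y_{t+1}\|_2\le\sqrt C$,
$$\begin{aligned}\eta_t(u_t\cdot x_t-g_t)&=\Psi_{u_t}(y_t)-\Psi_{u_t}(z)\\&\le\Psi_{u_t}(y_t)-\Psi_{u_{t+1}}(y_{t+1})+\sqrt C\,\|u_{t+1}-u_t\|_2.\end{aligned}$$
Set $u_{\hat T+1}=u_{\hat T}$, divide by $\eta_t$, and sum by parts. ∎

### C. Proof of Theorem 3

Start at request index $t_0$ from any state. Put
$$\lambda=t_0^a,\qquad w=\lambda y,\qquad \epsilon=\lambda/(100t_0)\le1/100.$$
A request $x$ with rescaled step $\alpha\le1$ gives $z=w+\alpha x$ and $w'_j=\min\{\lambda,(z_j-\tau)^+\}$. Call a run *short* if it has at most $\lambda/100$ requests. Its steps are decreasing and lie in $[1-\epsilon,1]$. Until Lemma 3, assume $\lambda\ge1000C$.

Let $\theta$ be the $C$-th largest coordinate of $w$. For a content $i$, let $\theta^{-i}$ be the $C$-th largest among the others, and let $\Gamma=w_i-\theta^{-i}$ be its *gap*. Since $F(w)$ equals $\max\{w_i,\theta^{-i}\}$ plus terms not involving $w_i$, a request for $i$ has
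$$g=\min\{1,(1+\Gamma/\alpha)^+\}.\tag{2}$$
A miss implies $\Gamma\le0$. A positive slip therefore requires $-1<\Gamma\le0$, which we call a *tie*. Also, $\Gamma>-1$ implies $\theta\le\max\{w_i,\theta^{-i}\}<w_i+1$.

Let $D$ be the sum of the shifts in the run so far. Both $\|w\|_1$ and every coordinate of $v=w+D\mathbf1$ are nondecreasing. A coordinate of $w$ rises only when requested, and then by at most one. Throughout a short run,
$$D\le\lambda/(10C),\qquad D\le\theta/9.\tag{3}$$
To see this, suppose $\tau>0$. Then $\|w'\|_1=C\lambda$, so the projection removes mass at most one and $\tau\,|\operatorname{supp}w'|\le1$. The support has at least $\max\{C,\lambda/\theta'\}$ elements. Hence $\tau\le\min\{1/C,\theta'/\lambda\}$. Sum these bounds, using that $\theta+D$ is nondecreasing, to get $D\le\lambda/(100C)$ and $D\le(\theta+D)/100$.

**Lemma 1 (Counting).** Let $h\ge1$ be an integer. In a short run, the sum of $g$ over requests that are among the first $h$ for their content is at most $5Ch$.

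*Proof:* Let $\theta_0$ be the initial value of $\theta$. Fewer than $C$ contents start above $\theta_0$. At most $C$ contents ever reach $\lambda$, because by (3) each ends above $\lambda C/(C+1)$. These two groups contribute at most $2Ch$.

Consider a counted request with $g>0$ for another content $i$. Each update satisfies $v_i'\le\max\{v_i+\alpha x^i,D'\}$. Just before this request, therefore,
$$10D\le\theta+D<v_i+1\le\max\{\theta_0,D\}+h.$$
If $D>\theta_0$, this forces $D<h/9$. In either case $v_i+1\le\theta_0+2h$.

Let $\Phi=F(\min\{v,\theta_0+2h\})$, with the minimum taken coordinatewise. It is nondecreasing and lies in $[C\theta_0,C\theta_0+2Ch]$. The request raises $v_i$ by at least $\alpha$, and $\theta^{-i}+D<v_i+\alpha\le\theta_0+2h$. So it raises $\Phi$ by at least $\alpha g$. These requests contribute at most $2Ch/0.99\le3Ch$. ∎

Define $\chi(\Gamma)=\min\{1,(\Gamma+3/4)^+\}$. By (2), $\chi(\Gamma)\le g$ in a short run.

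**Lemma 2 (Insertion).** Let $A$ and $B$ be short runs, where $B$ is $A$ with one request for $i$ inserted. Suppose $A$ has $n\ge20$ requests for $i$, at most $n/2$ of them after the insertion point. Then the final gaps of $i$ satisfy
$$\chi(\Gamma^B)-\chi(\Gamma^A)\ge\tfrac15\mathbf1[-1<\Gamma^A\le0]-2\epsilon.$$

*Proof:* We may assume $\Gamma^A>-1$. Let $\alpha_*$ be the step of the inserted request. Let $\tilde B$ be the same as $B$, except that later requests retain their steps from $A$. Write $w$ for the state of $A$ and $\tilde w$ for that of $\tilde B$. Projections are nonexpansive and the step differences telescope, so
$$\|\tilde w-w\|_2\le1,\qquad \|w^B-\tilde w\|_2\le\epsilon.$$
In particular, $|\Gamma^B-\tilde\Gamma|\le2\epsilon$.

*Boundaries.* Suppose $w_i$ ever exceeds $\lambda-3$. By (3) and $w_i+C\theta^{-i}\le C\lambda$, we get $\Gamma^A\ge0.8\lambda/C-6$. Both values of $\chi$ then equal one, and we are done.

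Otherwise, at the end of $A$ we have $w_i+D\ge0.99n$ and $D\le(w_i+1)/9$, so $w_i\ge0.8n$. From the insertion point onward, $w_i\ge0.3n\ge6$. Thus coordinate $i$ stays strictly inside $(0,\lambda)$ in both $A$ and $\tilde B$.

*Monotonicity.* Regard the insertion as a null step of $A$. We claim that from this step onward,
$$\tilde\tau\ge\tau,\qquad \tilde w_j\le w_j\ \ (j\ne i),\qquad \|\tilde w\|_1\ge\|w\|_1.\tag{4}$$
This holds at the insertion. At a later step, the removed mass $\nu_j=z_j-w'_j$ is nondecreasing in both $z_j$ and $\tau$. Moreover, $\nu_i=\tau$ and $\tilde\nu_i=\tilde\tau$.

If $\tilde\tau<\tau$, then $\tilde B$ loses strictly less mass, giving $\|\tilde w'\|_1>\|w'\|_1=C\lambda$, which is impossible. This proves the first inequality, and the second follows. For the third, either $\tilde\tau>0$ and $\|\tilde w'\|_1=C\lambda$, or both shifts vanish and $\tilde\nu\le\nu$.

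Let $\Delta=\tilde D-D\ge0$ at the end. By (4),
$$\tilde\Gamma-\Gamma^A\ge\tilde w_i-w_i=\alpha_*-\Delta\ge\sum_{j\ne i}(w_j-\tilde w_j)\ge0.\tag{5}$$
This proves the lemma unless $A$ ends in a tie.

*Ties.* We show that $\Delta\le\alpha_*/2$. Suppose some $j\ne i$ is, from the insertion onward, never $0$ in $\tilde B$ and never $\lambda$ in $A$. By (4) it is clipped in neither run. Then $w_j-\tilde w_j=\Delta$, and (5) gives the claim.

Otherwise, split the contents other than $i$ into the set $J_1$ of those that reach $\lambda$ in $A$ and the remainder $J_0$. Each member of $J_0$ reaches $0$ in $\tilde B$, so their total final mass in $\tilde B$ is at most $\lambda/100$.

A tie gives $\theta^{-i}<w_i+1\le\lambda C/(C+1)+1$. By (3), every member of $J_1$ ends above $\theta^{-i}$, so $|J_1|\le C-1$. One of the top $C$ contents other than $i$ thus lies in $J_0$. Hence $w_i\le\theta^{-i}\le\lambda/100+1$, and
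$$\|\tilde w\|_1\le(C-1)\lambda+\lambda/50+2<C\lambda.$$
Since mass is nondecreasing, $\tilde B$ never had a positive shift, and $\Delta=0$.

In both cases $\Gamma^B\ge\Gamma^A+0.45$. Starting in $(-1,0]$, this raises $\chi$ by at least $1/5$. ∎

**Lemma 3 (One window).** Let $\rho(t)=\sqrt{C/q}\,t^{-a/2}+t^{a-1}$. From any state at index $t_0$, a city segment of intensity at most $\lambda/200+1$ has expected total slip $O(\lambda\rho(t_0))$.

*Proof:* If $\lambda<1000C/q$, bound each slip by one. Otherwise put $h_0=\lceil10\sqrt{\lambda/(Cq)}\,\rceil\ge300/q$.

For a position $s$ in the segment, let $\Lambda_s$ and $n_s$ be the intensity and delivered count of earlier requests for $\iota_s$ in the segment. Just before $s$, let $\chi_s$ be $\chi$ of the gap of $\iota_s$, let $g_s$ be given by (2), and let $\mathcal E_s$ be the event of a tie. None of these depends on $\xi_s$.

By Chebyshev's inequality, more than $\lambda/100-1$ deliveries precede $s$ with probability $O(1/\lambda)$. If $\Lambda_s<2h$, then $\Pr(n_s\ge4h)=O(1/h)$. For integers $h\ge h_0$, Lemma 1 therefore gives
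$$\sum_{s:\Lambda_s<2h}p_s\,\mathbb E\max\{g_s,\chi_s\}=O(Ch+\lambda/h)=O(Ch).\tag{6}$$
So positions with $\Lambda_s<h_0$ contribute slip $O(Ch_0)=O(\sqrt{C\lambda/q})$.

Now fix $s$ with $\Lambda_s\ge h_0$. Among the earlier city requests for $\iota_s$, let $I$ be the shortest suffix of intensity at least $\Lambda_s/10$. Put
$$M=\sum_{r\in I}(\xi_r-p_r),\qquad W=\sum_{r\in I}p_r(1-\xi_r),\qquad \omega^2=\sum_{r\in I}p_r(1-p_r).$$
Then $\omega^2\ge q\Lambda_s/10\ge1$, $\mathbb EW=\omega^2$, $\operatorname{Var}W\le\omega^2$, and $\mathbb EM^4\le4\omega^4$.

Except with probability $O(1/\Lambda_s)$, at most $\lambda/100-1$ deliveries precede $s$, $n_s\ge\Lambda_s/2$, and $I$ has at most $\Lambda_s/5$ deliveries. On this event Lemma 2 applies, for every $r\in I$, to the runs obtained by setting $\xi_r$ to $0$ and to $1$. The covariance identity behind the Margulis–Russo formula [22] now gives
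$$\begin{aligned}\mathbb E[\chi_sM]&=\sum_{r\in I}p_r(1-p_r)\big(\mathbb E[\chi_s\mid\xi_r=1]-\mathbb E[\chi_s\mid\xi_r=0]\big)\\&\ge\tfrac15\mathbb E[\mathbf1_{\mathcal E_s}W]-O(\epsilon+1/\Lambda_s)\,\omega^2.\end{aligned}$$
Here we used $(1-p_r)\Pr(\mathcal E_s\mid\xi_r=0)=\mathbb E[\mathbf1_{\mathcal E_s}(1-\xi_r)]$. By Cauchy–Schwarz,
$$\mathbb E[\mathbf1_{\mathcal E_s}W]\ge\omega^2\Pr(\mathcal E_s)-\omega\sqrt{\Pr(\mathcal E_s)}\ge\tfrac12\omega^2\Pr(\mathcal E_s)-\tfrac12.$$
By Hölder, $\mathbb E[\chi_sM]\le2\omega(\mathbb E\chi_s)^{3/4}$. Consequently,
$$\Pr(\mathcal E_s)=O\left(\frac{(\mathbb E\chi_s)^{3/4}}{\sqrt{q\Lambda_s}}+\frac1{qh_0}+\epsilon\right).\tag{7}$$

The expected slip at $s$ is at most $p_s\Pr(\mathcal E_s)$. The last two terms of (7) contribute $O(\sqrt{C\lambda/q}+\lambda\epsilon)$ in total. By Hölder and (6), the first term contributes
$$O\big((qh)^{-1/2}\lambda^{1/4}\min\{Ch,\lambda\}^{3/4}\big)$$
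over positions with $h\le\Lambda_s<2h$. For $h=h_0,2h_0,4h_0,\dots$, these bounds decay geometrically on both sides of $h=\lambda/C$. Their sum is $O(\sqrt{C\lambda/q})$. ∎

*Completing the proof:* Partition the city trace sequentially. If the next edge index is $t_0$, the next window is the shortest segment of intensity at least $t_0^a/200$, or the remainder if there is none. Lemma 3 applies conditionally on the past.

By the Paley–Zygmund inequality, a complete window delivers at least $\lambda/400$ requests with probability bounded below by an absolute constant. Also $\rho(t)\ge\rho(t_0)/2$ for $t\le2t_0$. Its expected slip is thus at most a constant times the expected sum of $\rho(t)$ over its deliveries. For an incomplete last window, use $\lambda\rho(t_0)\le\sum_{t\le t_0}\rho(t)$. Hence
$$\mathbb E\sum_tc_t=O\Big(\mathbb E\sum_{t\le\hat T+1}\rho(t)\Big)=O\big(\sqrt{C/q}\,T^{1-a/2}+T^a\big).$$
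The last step uses Jensen's inequality, together with $t^{a-1}\le t^{-a/2}$ when $a\le2/3$. Theorem 2 and $\mathbb E\hat T^a\le T^a$ finish the proof. ∎

### D. Proof of Theorem 4

Let $p=1-q$ and $U=\{1,\dots,C\}$. Only contents $0,\dots,C$ are requested. Begin with requests for content $1$ of intensity $T/2$, and continue with cycles. For a cycle starting at cumulative intensity $t$, put $\lambda=t^a$ and $w=\lambda y$. Each cycle will have intensity $O(C^3\lambda)$, so $\Omega(T^{1-a}/C^3)$ cycles fit. Rounding phase lengths changes intensities by $O(1)$.

The concentration statements below fail with probability smaller than any power of $1/T$. All quantities are polynomially bounded, so these failures contribute negligibly. In particular, the rescaled steps in a cycle satisfy
$$\alpha=1+O(T^{-1/2}\log T+\lambda/T).\tag{8}$$

*Reset.* Each cycle begins with round-robin requests on $U$, of intensity $64C^3\lambda$. We claim that afterwards $d=\|w-\lambda\mathbf1_U\|_2\le2\lambda^{1/3}$, whatever the starting state.

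Feasibility gives $d\le2C\max_{j\in U}(\lambda-w_j)$. By nonexpansiveness, a request for $j\in U$ gives
$$d'^2\le d^2-2\alpha(\lambda-w_j)+\alpha^2.$$
Divide the reset into blocks of $b=\lceil\lambda^{1/4}\rceil$ rounds. In each block, every content of $U$ is delivered between $pb/2$ and $2pb$ times, and the state moves by at most $4Cpb$.

If a block starts with $d\ge\lambda^{1/3}$, some content keeps $\lambda-w_j\ge d/(4C)$ throughout it. For large $\lambda$, $d^2$ then falls by at least $pbd/(16C)$, so $d$ falls by at least $pb/(32C)$. Initially $d\le\lambda\sqrt{C+1}$, and there are enough blocks to bring it below $\lambda^{1/3}$. It then stays below $2\lambda^{1/3}$, as claimed.

*Part 1.* After each reset, request content $0$ with intensity $\lambda/2$. Its coordinate stays below all those in $U$, so NOC misses all these requests. The comparator swaps $1$ for $0$ during this phase and hits everything. Use $\lfloor(T^\delta+1)/2\rfloor$ cycles, or as many as fit if that is fewer. This needs at most $T^\delta$ replacements and gives the bound.

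*Part 2.* The comparator always stores $U$. Since $a<2/3$, (8) gives $\alpha=1+o(\lambda^{-1/2})$. Put $\ell=\lambda/(10C)$. After each reset, use four phases:

- (i) Request $0$ with intensity $\lambda$.
- (ii) Request each of $2,\dots,C$ with intensity $2\ell$.
- (iii) Issue $\ell/p$ pairs, each independently ordered as $(0,1)$ or $(1,0)$ with equal probability.
- (iv) Request $1$ with intensity $\ell/2$.

Let $X$ be the number of deliveries in (i) minus $\lambda$. Let $Y$ be the deliveries of $0$ minus those of $1$ in (iii). Each content's count in each phase is within $\lambda^{2/3}$ of its mean.

In (i), coordinate $0$ rises and the others fall until all equal $\lambda C/(C+1)+o(\lambda)$. Afterwards, all stay within $2\ell+o(\lambda)$ of this level. None of these coordinates is clipped, so their differences change only through the added steps. Thus $Z=w_0-w_1$ equals $X+o(\sqrt\lambda)$ before (iii) and $X+Y+o(\sqrt\lambda)$ after it. During (iii) and (iv), contents $2,\dots,C$ stay $\Omega(\lambda)$ above both $0$ and $1$.

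The independent variables $X$ and $Y$ have variances $q\lambda+O(1)$ and $2q\ell+O(1)$. The central limit theorem and uniform integrability give
$$\Xi:=\mathbb E|X+Y|-\mathbb E|X|=\sqrt{2q/\pi}\,\big(\sqrt{\lambda+2\ell}-\sqrt\lambda\big)+o(\sqrt\lambda).$$

The comparator hits everything in the prefix, the resets, (ii) and (iv). NOC has at most $X^++o(\sqrt\lambda)$ hits in (i), and at least $(X+Y)^+-o(\sqrt\lambda)$ misses in (iv). Since $\mathbb EY=0$, these two phases contribute expected regret at least $\Xi/2-o(\sqrt\lambda)$.

Before a pair in (iii), exactly one of $0,1$ is cached. It is evicted before its own request precisely when the other comes first, is delivered, and $|Z|<\alpha$. The pair's conditional expected regret is therefore $\frac12p^2\,\mathbf1[|Z|<\alpha]$.

When exactly one request of the pair is delivered, $Z$ moves by $\pm\alpha$, each with probability $pq$. This raises $|Z|$ in expectation by $2pq(\alpha-|Z|)^+$. When both are delivered, $Z$ moves by a difference of consecutive steps, and these differences sum to $o(1)$. Hence
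$$\sum_{\text{pairs}}\Pr(|Z|<\alpha)\ge\frac{\Xi}{2pq}-o(\sqrt\lambda).$$
The expected regret of the cycle is at least
$$\Big(\frac12+\frac p{4q}\Big)\Xi-o(\sqrt\lambda)\ge\frac{\Xi}{4q}-o(\sqrt\lambda)\ge c'\sqrt{\lambda/q},$$
where $c'>0$ depends only on $C$. Sum over the cycles and fix the pair orders by averaging. ∎

### E. Proof of Theorem 5

*Fractional regret.* In epoch $j$, drop the index from $\eta,\beta,H$. For $u\in\mathcal K_C$, convexity gives $\|(1-\beta)y-u\|_2^2\le\|y-u\|_2^2+\beta C$. By nonexpansiveness,
$$(u-y_t)\cdot x_t\le\frac{\|y_t-u\|_2^2-\|y_{t+1}-u\|_2^2+\beta C}{2\eta}+\frac\eta2.$$
The diameter of $\mathcal K_C$ is at most $\sqrt{2C}$, and $2^j\beta\le4j$. The epoch's fractional regret is therefore at most
$$(C+\sqrt{2C}\,V+2jC)/\eta+2^{j-1}\eta.$$
Summing over $j\le\log_2\hat T$ and using $\mathbb E\hat T^2\le2T^2$ gives the first two terms of the theorem. It remains to bound $\mathbb E\sum_t(y_t\cdot x_t-\mathrm{hit}_t)$.

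*Equidistribution.* On an aligned dyadic block of indices, the points $\phi_t$ are equally spaced on the circle $\mathbb R/\mathbb Z$. Their count in an arc $J$ differs by at most one from the block length times $|J|$. An interval of $L$ indices splits into at most $2\log_2(2L)$ such blocks.

Let $\pi$ be a nonnegative unimodal sequence with sum at most one and maximum $\pi_*$. Its level set $\{\pi>v\}$ is an interval of at most $1/v$ indices. Integrating over $v$ gives
$$\Big|\sum_t\pi(t)\big(|J|-\mathbf1[\phi_t\in J]\big)\Big|\le\int_0^{\pi_*}2\log_2(2/v)\,dv.\tag{9}$$

*Forgetting.* Fix a city position $s$, with content $i$. Let $B_s=\sum_{r<s}\xi_r$ and $\mu_s=\mathbb EB_s$. If delivered, this request has index $t=B_s+1$. Positions with $\mu_s<32$ cost $O(1)$ in total, so assume $\mu_s\ge32$. Except with probability $O(1/\mu_s)$, $t$ lies in $[\mu_s/2,2\mu_s]$. This interval meets at most three epochs. Fix one of them, $j$, and note that $H=\Theta(\mu_s)$.

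When $t$ lies in epoch $j$, let $\bar y$ result from running copy $j$'s update from zero on only the last $H$ deliveries. Each update contracts distances by $1-\beta$, and fewer than $2^{j+1}$ contents have been requested. Hence
$$\|y_t-\bar y\|_1\le2^{j+1}(1-\beta)^H\le2^{1-j}=1/H.$$
Take the sampling interval of $i$ under $\bar y$, shorten it by $1/H$ at each end, and reduce it modulo one. Call this possibly empty arc $J$. Then $\phi_t\in J$ implies that $i$ is cached, and $|J|\ge y_t^i-3/H$. The rounding loss is at most
$$3/H+|J|-\mathbf1[\phi_t\in J].$$

*The counter as a seed.* Condition on the position $r$ of the $H$-th last delivery before $s$, and on $\xi_r,\dots,\xi_{s-1}$. This fixes $J$ and places no condition on deliveries before $r$. Thus $t=B_r+H+1$, where $B_r$ has its unconditional law.

We use two standard facts about sums of independent Bernoulli variables: their laws are unimodal, and their point probabilities are at most the reciprocal of their standard deviation. Let $\pi$ be the conditional law of $t$, multiplied by the indicator of epoch $j$. It is unimodal.

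If $\mathbb EB_r\ge H/4$, then $\operatorname{Var}B_r\ge qH/4$, so $\pi_*=O(1/\sqrt{qH})$. Otherwise, membership in the epoch requires $B_r\ge H-1$, and Chebyshev's inequality gives $\pi_*=O(1/H)$. By (9), the expected rounding loss at $s$, given its delivery, is at most
$$O\left(\frac{\log(2+q\mu_s)}{\sqrt{q\mu_s}}\right).$$
Multiplying by $p_s$ and summing over $s$ gives $O(\sqrt{T/q}\,\log(2+qT))$. ∎
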